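# Network lifetime in distributed strongly convex optimization: cut conditions that are tight up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network minimize the sum of their smooth, strongly convex costs and may stay idle to save energy. We ask which vectors of per-node activation budgets allow a given accuracy. We consider the dimension-free worst case, at inverse-polynomial or smaller error, with known topology and a shared random seed. If an active node can receive one message per round, a weighted toughness condition is necessary and sufficient on every connected graph, up to two logarithmic factors. If it can receive from all active neighbors, a vertex-cut condition is necessary on every graph. Up to logarithmic factors, this condition is also sufficient on bounded-degree, unit-disk and excluded-minor graphs. Our method uses only gradients, while the lower bounds allow local Hessians and arbitrary messages.

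On an $n$-node square grid with condition number $\kappa$, the busiest node needs $1+\sqrt{\kappa/n}$ activations per digit of accuracy, up to logarithms. The accelerated gradient method on a spanning tree uses order $\sqrt\kappa$. Any method whose nodes idle independently, with common prescribed probabilities, needs order $\sqrt{n\kappa}$.

## I. Introduction

**Context and motivation.** Krklec Jerinkić, Jakovetić, Krejić and Bajović [1] study a distributed Newton-like method in which every node is independently active with probability $p_k$ at iteration $k$. For suitable $p_k$, they prove linear convergence to a point near the solution, and they observe savings in simulations. They leave open how large the savings can be and how to combine idling with exact convergence.

A main reason for idling, stated in the earlier work [2], is to extend the lifetime of a battery-powered network. The average number of activations does not measure lifetime, since a method can spare most nodes while exhausting one relay. We therefore ask: *if node $v$ can be active only $B_v$ times, what accuracy can the network reach?*

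**Contributions.** Let the cost of node $i$ be $\mu$-strongly convex and $L_i$-smooth, with $L_i\ge2\mu$. For a set of nodes $A$, let $\kappa_A$ be the smaller of $\sum_{i\in A}L_i$ and $\sum_{i\notin A}L_i$, divided by $n\mu$. Put $\rho(A)=1/\log(1+\kappa_A^{-1/2})$, which is about $\sqrt{\kappa_A}$ for large $\kappa_A$. The results below concern dimension-free guarantees and an inverse-polynomial or smaller relative error $\varepsilon$. The nodes know the graph and share a random seed.

First, suppose that a node receives at most one message per activation. Theorem IV.1 characterizes the sufficient budgets on every connected graph by the condition
$$\sum_{v\in Z}B_v\ \gtrsim\ \log\frac1\varepsilon\sum_{K\text{ component of }G-Z}\rho(K)\qquad\text{for all nonempty }Z\subsetneq V.$$
The necessary and sufficient versions differ by two logarithmic factors, which is $O(\log^2n)$ when the $L_i$ are equal.

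Second, suppose that a node hears all its active neighbors, as in [1]. Then the boundary of each set $A$ needs a total budget of order $\rho(A)\log(1/\varepsilon)$. Theorem V.1 shows that this also suffices, up to logarithms, on bounded-degree graphs, unit-disk graphs, and graphs that exclude a fixed minor. Under this reception rule we do not settle general graphs.

Third, let the $L_i$ be equal and $\kappa=L_i/\mu$. On square grids and sufficiently dense random geometric graphs, $1+\sqrt{\kappa/n}$ activations of each node per digit suffice, up to logarithms. Even a complete graph does no better. In contrast, at high accuracy on the square grid, the mechanism of [1], [2] saves at most a constant factor over the best always-active method, whatever update rule is used.

**Brief literature review.** The methods of [3], [4] are optimal in communication rounds and keep all nodes active. The asynchronous method of [5] uses order $\sqrt\kappa$ gradient evaluations per node and digit. A tree can aggregate with $O(1)$ activations per node when simultaneous receptions are free [6], so the spanning-tree method of [3] also gives order $\sqrt\kappa$. We know of no better published per-node guarantee for grids.

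Variance reduction needs about $n+\sqrt{n\kappa}$ evaluations in total [7], [8], but this count ignores relays. Token methods [9] bring it to networks. Gradient sliding [10] separates the evaluation counts of two summands, and Lemma IV.3 below does so for every bipartition of the nodes with one method. Reference [11] studies running time under link bandwidth constraints.

Lifetime has been studied for data aggregation [12], broadcast [13], and graph problems [14]. Unweighted toughness is classically related to spanning trees of small degree [15].

Our proofs use several known ideas. The method combines linear coupling [16], negative momentum [7], and nested or tree-structured gradient estimates [17], [18]. The routing adapts the random partitions of [19] and the duality argument of [20] to node budgets. The lower bound splits Nesterov's chain between two parties as in [21], and hides it by flattening and random rotation as in [8].

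**Paper organization.** Section II gives the model, and Section III the method. Section IV proves the main theorem. Section V treats the reception rule of [1]. Section VI gives examples, and Section VII concludes.

## II. Model and preliminaries

### A. Optimization–network model

The nodes seek the minimizer $x^*$ of $f=\sum_{i=1}^nf_i$ on $\mathbb R^p$. Only node $i$ has access to $f_i$.

**Assumption A1.** Each $f_i$ is of class $C^2$, and $\mu I\preceq\nabla^2f_i\preceq L_iI$, where $L_i\ge2\mu>0$.

**Assumption A2.** The graph $G=(V,E)$ is undirected and connected, with $n\ge2$ nodes.

For a vector $c$ indexed by nodes, write $c(A)=\sum_{i\in A}c_i$. Put
$$\Lambda=L(V),\qquad\pi_i=\frac{L_i}\Lambda,\qquad\kappa=\frac\Lambda{n\mu},\qquad\ell=\log\frac\Lambda{\min_iL_i}.$$
Thus $\ell\ge\log n$, with equality when the $L_i$ are equal. Constants in $O(\cdot)$ are universal unless a subscript indicates otherwise.

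### B. Activation model

A method runs in synchronous rounds. All nodes know $G$, the numerical parameters, and a common random seed. In each round, a node decides from its history whether to be active. An idle node does nothing.

An active node may first query the value, gradient and Hessian of its cost at finitely many points. It may then broadcast a message of any length and receive messages from active neighbors. We consider two rules.

- **Single reception:** a node receives at most one message per round, as in pairwise gossip or on a radio channel.
- **Free reception:** a node receives the messages of all its active neighbors, as in [1].

At the end, a designated node returns $\hat x$. The method is *$\varepsilon$-accurate*, for $\varepsilon\in(0,1)$, if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$ for all $p$ and all costs satisfying A1. We consider *dimension-free* methods: the number of rounds is bounded independently of $p$, and the number of queries is bounded by a polynomial in $p$.

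A positive vector $B$ is *sufficient* if some such $\varepsilon$-accurate method activates each node $v$ at most $B_v$ times in expectation, on every instance. The methods we construct respect their budgets surely.

### C. Cut quantities and auxiliary facts

Call $A\subset V$ *proper* if $\emptyset\ne A\ne V$. For proper $A$, define
$$\kappa_A=\kappa\min\{\pi(A),1-\pi(A)\},\qquad\rho(A)=\varphi(\kappa_A),\qquad\varphi(t)=\frac1{\log(1+t^{-1/2})}.$$
Since $\kappa_A\ge2/n$,
$$\max\{\sqrt{\kappa_A},\,1/\log n\}\le\rho(A)\le1+\sqrt{\kappa_A}.\tag{1}$$

Let $\partial A$ be the set of nodes outside $A$ that have a neighbor in $A$. Let $\mathcal K(Z)$ be the set of connected components of $G-Z$. With minima over proper sets, define
$$\mathcal T(B)=\min_Z\frac{B(Z)}{\sum_{K\in\mathcal K(Z)}\rho(K)},\qquad\mathcal I(B)=\min_A\frac{B(\partial A)}{\rho(A)}.$$

We will use the inequality
$$\rho(\{v\})\le\sum_{K\in\mathcal K(\{v\})}\rho(K).\tag{2}$$
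To see it, note first that $\sum_K\kappa_K\ge\kappa_{\{v\}}$. If some component has $\pi(K)>1/2$, its term alone suffices. Otherwise the sum equals $\kappa(1-\pi_v)$. Next, $\varphi$ is increasing and $\varphi(t)/t$ is decreasing, so $\varphi$ is subadditive.

Call indicator variables *negatively correlated* if, for every subfamily, the probability that all equal one is at most the product of their means. Independent indicators qualify. Their sum $Y$ satisfies
$$\mathbb P(Y\ge R)\le\frac{(\mathbb EY)^{\lceil R\rceil}}{\lceil R\rceil!}\le2^{-R}\qquad\text{for }R\ge6\,\mathbb EY.\tag{3}$$

**Lemma II.1** ([22]). *For every distribution on the spanning trees of a multigraph, there is another with the same edge marginals whose edge indicators are negatively correlated.*

## III. A nested method with idling

### A. Idling mechanism

Let $J$ be the least integer with $J\ge5$ and $4^J\ge\Lambda/(\min_iL_i+n\mu)$. Put
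$$\beta=\frac1J,\quad\tau=\frac1{n\mu},\quad\eta_j=\frac{(2-\beta)^j\tau}{\sqrt{2\kappa}},\quad M=\Big\lceil\frac{32\sqrt\kappa}{2^J}\Big\rceil,\quad N=\Big\lceil\log_4\frac{2n\kappa}\varepsilon\Big\rceil.$$
Then $J=O(\ell)$, $2\Lambda\eta_0^2=\tau$, and $2^{j-1}\eta_0\le\eta_j\le2^j\eta_0$ for $j\le J$. Also, for every proper $A$,
$$32\sqrt\kappa\le2^JM\le64\sqrt\kappa,\qquad M\le33+32\sqrt{\kappa_A}=O(\ell\rho(A)).\tag{4}$$

A *batch* $S$ of level $j$ contains each node $i$ independently, with probability $q_{ji}=\min\{1,J^24^j\pi_i\}$. Its members evaluate
$$\Delta_j(y,\tilde y)=\sum_{i\in S}\frac{\nabla f_i(\tilde y)-\nabla f_i(y)}{q_{ji}}.$$
Every use of $\Delta_j$ draws a new batch. Each level involves up to four times as many nodes as the level below, on average, and is used half as often.

### B. The method

**Algorithm 1: $\mathrm{Cycle}_j(y,z,g)$, returning $(x^+,y^+,z^+)$**

If $j=0$:

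1. Set $\tilde y=(\tau y+\eta_0z)/(\tau+\eta_0)$ and $\tilde g=g+\Delta_0(y,\tilde y)$.
2. Set $z^+=z-\eta_0\tilde g$ and $x^+=y^+=(\tau y+\eta_0z^+)/(\tau+\eta_0)$.

If $j\ge1$:

1. Set $(x_1,y_1,z_1)=\mathrm{Cycle}_{j-1}(y,z,g)$.
2. Set $(\tilde y,\tilde z)=(1-\beta)(y_1,z_1)+\beta(y,z)$ and $\tilde g=g+\Delta_j(y,\tilde y)$.
3. Set $(x_2,y^+,z^+)=\mathrm{Cycle}_{j-1}(\tilde y,\tilde z,\tilde g)$.
4. Set $x^+=((1-\beta)x_1+x_2)/(2-\beta)$.

**Algorithm 2: the outer loop**

Start from $x=0$. Repeat the following epoch $N$ times, and return $x$.

1. Set $y=z=x$.
2. For $t=1,\dots,M$, set $(x^{(t)},y,z)=\mathrm{Cycle}_J(y,z,\nabla f(y))$.
3. Set $x=\frac1M\sum_tx^{(t)}$.

### C. Distributed implementation

A fixed node runs Algorithm 2. Each call of Algorithm 1 is run by its own *host*, drawn independently from $\pi$. The *meeting* of a call is the set consisting of its host, its batch, and the hosts of its two subcalls, if any. Each of the $NM$ passes through step 2 of Algorithm 2 has the meeting $V$.

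A *connector* for a meeting $U$ is a collection of $|U|-1$ simple paths of $G$ whose endpoint pairs form a spanning tree on $U$. A *sweep* broadcasts or aggregates at most three vectors along this tree. Six sweeps serve a call: two for each subcall and two for the batch. Six also cover an outer pass, including the final broadcast of $x$.

Messages travel one hop at a time, with only the two ends of that hop active. This is valid under both reception rules. A node postpones its computations to the round in which it next transmits, so a meeting with one member costs nothing. Therefore
$$\text{activations of }v\ \le\ 12\times(\text{number of connector paths containing }v).\tag{5}$$
Hosts, batches and connectors do not depend on the costs. They are computed in advance from the common seed, and this planning is not charged.

## IV. Convergence and activation analysis

Subsections A–C prove the upper bound. Subsection D constructs hard instances, and Subsection E states the main result.

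### A. Convergence

Let $D(y,\tilde y)=f(y)-f(\tilde y)-\langle\nabla f(\tilde y),y-\tilde y\rangle$, and define $D_i$ in the same way from $f_i$. For fixed $y,\tilde y$, the error $e=\Delta_j(y,\tilde y)-\nabla f(\tilde y)+\nabla f(y)$ has mean zero. The standard bound $\|\nabla f_i(\tilde y)-\nabla f_i(y)\|^2\le2L_iD_i(y,\tilde y)$ gives
$$\eta_0^2\,\mathbb E\|e\|^2=\eta_0^2\sum_i\Big(\frac1{q_{ji}}-1\Big)\|\nabla f_i(\tilde y)-\nabla f_i(y)\|^2\le\frac{\tau\beta^2}{4^j}D(y,\tilde y).\tag{6}$$

One such error affects all the steps of a subcall. We handle this by regarding an inexact gradient as the exact gradient of a linearly tilted cost.

**Lemma IV.1.** *Fix $y,z,g,u\in\mathbb R^p$. Put*
$$h(x)=f(x)+\langle g-\nabla f(y),x\rangle,\qquad\Phi(y',z')=\tau h(y')+\tfrac12\|z'-u\|^2.$$
*For the output of $\mathrm{Cycle}_j(y,z,g)$, let $a=x^++\tau(y^+-y)/\eta_j-z$. Then*
$$\mathbb E\Big[\Phi(y^+,z^+)+\eta_j\big(h(x^+)-h(u)\big)+\tfrac\beta2\|a\|^2\Big]\le\Phi(y,z).\tag{7}$$

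*Proof.* Let $j=0$ and $\eta=\eta_0$. Then $a=z^+-z$ and $\tilde g=\nabla h(\tilde y)+e$. Smoothness and $2\Lambda\eta^2=\tau$ give
$$(\tau+\eta)h(y^+)\le(\tau+\eta)h(\tilde y)+\eta\langle\nabla h(\tilde y),a\rangle+\tfrac14\|a\|^2.$$
Convexity and the identity $\tau(\tilde y-y)+\eta(\tilde y-u)=\eta(z-u)$ give
$$(\tau+\eta)h(\tilde y)\le\tau h(y)-\tau D(y,\tilde y)+\eta h(u)+\eta\langle\nabla h(\tilde y),z-u\rangle.$$
Finally,
$$\mathbb E\,\eta\langle\nabla h(\tilde y),z^+-u\rangle=\mathbb E\big[\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac12\|a\|^2+\eta^2\|e\|^2\big].$$
Combine these three relations. By (6), the term $-\tau D(y,\tilde y)$ absorbs the noise. Since $\beta/2\le1/4$, (7) follows.

Now let $j\ge1$ and $\eta=\eta_{j-1}$, and assume the lemma for $j-1$. Let $a_1,a_2$ be the vectors $a$ of the two subcalls. Direct substitution gives
$$(2-\beta)a=(1-\beta)a_1+a_2+(\tilde z-z).\tag{8}$$

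The averaging in step 2 satisfies
$$(1-\beta)h(y_1)+\beta h(y)-h(\tilde y)=(1-\beta)D(y_1,\tilde y)+\beta D(y,\tilde y).$$
The analogous identity holds for the squared norm. Hence
$$\Phi(\tilde y,\tilde z)+\beta\tau D(y,\tilde y)+\tfrac\beta2\|\tilde z-z\|^2\le(1-\beta)\Phi(y_1,z_1)+\beta\Phi(y,z).$$
With (7) for the first subcall, this yields
$$\mathbb E\Big[\Phi(\tilde y,\tilde z)+\beta\tau D(y,\tilde y)+\tfrac\beta2\|\tilde z-z\|^2+(1-\beta)\Big(\eta(h(x_1)-h(u))+\tfrac\beta2\|a_1\|^2\Big)\Big]\le\Phi(y,z).\tag{9}$$

The tilted cost of the second subcall is $h+\langle e,\cdot\rangle$, where $e$ is the error in step 2. Applying (7) conditionally on the input of that subcall gives
$$\mathbb E\Big[\Phi(y^+,z^+)+\eta(h(x_2)-h(u))+\tfrac\beta2\|a_2\|^2+\eta\langle e,a_2+\tilde z-u\rangle\Big]\le\mathbb E\,\Phi(\tilde y,\tilde z).\tag{10}$$
Here $\mathbb E\langle e,\tilde z-u\rangle=0$. By Young's inequality, (6), and $\eta\le2^{j-1}\eta_0$,
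$$\mathbb E\,\eta|\langle e,a_2\rangle|\le\mathbb E\Big[\tfrac\beta8\|a_2\|^2+\tfrac{2\eta^2}\beta\|e\|^2\Big]\le\mathbb E\Big[\tfrac\beta8\|a_2\|^2+\beta\tau D(y,\tilde y)\Big].$$

Add (9) and (10), and apply convexity of $h$ to step 4. We obtain (7) with $\|a\|^2$ replaced by
$$W=(1-\beta)\|a_1\|^2+\tfrac34\|a_2\|^2+\|\tilde z-z\|^2.$$
By (8) and Cauchy–Schwarz, $(2-\beta)^2\|a\|^2\le(\frac{10}3-\beta)W$. Since $\beta\le1/5$, this implies $\|a\|^2\le W$. $\square$

**Lemma IV.2.** *The output of Algorithm 2 satisfies $\mathbb E\|x-x^*\|^2\le\frac\varepsilon2\|x^*\|^2$.*

*Proof.* Consider an epoch from $x$ to $x'$. Its top-level calls have $h=f$. Summing (7) with $u=x^*$ gives
$$M\eta_J\,\mathbb E[f(x')-f(x^*)]\le\tau(f(x)-f(x^*))+\tfrac12\|x-x^*\|^2\le2\tau(f(x)-f(x^*)).$$
By (4), $M\eta_J\ge16\sqrt\kappa\,\eta_0\ge8\tau$. Each epoch thus divides the expected gap by at least four. The final mean square error is at most $\kappa4^{-N}\|x^*\|^2$. $\square$

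### B. How often a cut is crossed

A set $A$ *splits* a meeting if the meeting has members both inside and outside $A$. Let $\sigma(A)$ be the number of meetings that $A$ splits.

**Lemma IV.3.** *There is a universal $\mathcal C_1\ge1$ such that, for each proper $A$,*
$$\mathbb P\big(\sigma(A)>\mathcal C_1N\ell\rho(A)\big)\le n^{-6}.$$

*Proof.* By symmetry, assume $\pi(A)\le1/2$. Let $Y$ count the batches that meet $A$ and the hosts that lie in $A$. It is a sum of independent indicators, and $\sigma(A)\le NM+2Y$.

There are $NM2^{J-j}\le64N\sqrt\kappa\,2^{-j}$ calls of level $j$. Since $\sum_{j\ge0}\min\{2^{-j},s2^j\}\le4\sqrt s$ for $s>0$,
$$\mathbb EY\le64N\sqrt\kappa\,\big(4J\sqrt{\pi(A)}+2\pi(A)\big)=O(N\ell\rho(A)).$$
Now use (4) and (3), noting that $\ell\rho(A)\ge1$ and $N\ge\log_4n$. $\square$

### C. Routing under node budgets

A *hierarchy* $\mathcal H$ is a family of nonempty subsets of $V$, any two of which are nested or disjoint, that contains $V$ and all singletons. It has fewer than $2n$ members and forms a rooted tree under inclusion.

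Each member $X$ has a representative node in $X$. Each $X\ne V$ also has a simple path $P_X$ in $G$ from its representative to that of its parent. This path is empty if the two coincide. For a nonnegative function $r$ on proper sets, define
$$\mathrm{load}_{\mathcal H}(v)=\sum_{X:\ v\in P_X}r(X).$$

**Lemma IV.4.** *Suppose that $c_v\ge r(\{v\})$ for all $v$, and that $c(Z)\ge\sum_{K\in\mathcal K(Z)}r(K)$ for all proper $Z$. Then there is a distribution on at most $n+1$ hierarchies with*
$$\mathbb E\,\mathrm{load}_{\mathcal H}(v)\le96H_nc_v\quad\text{for all }v,\qquad\text{where }H_n=\sum_{m=1}^n\frac1m.$$

*Proof.* There are finitely many hierarchies. By the separation theorem and Carathéodory's theorem, it suffices to find, for each positive vector $w$, one hierarchy with
$$\sum_vw_v\,\mathrm{load}_{\mathcal H}(v)\le96H_n\sum_vw_vc_v.\tag{11}$$

Give edge $uv$ the length $w_u+w_v$, and let $d$ be the shortest-path metric. The total weight of the nodes on a nonempty path is at most its length. Let $O_v=\{x:d(v,x)\le2w_v\}$.

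Draw a uniform ordering of $V$ and an independent uniform $\zeta\in[0,1)$. Put $R_i=2^{i+\zeta}$ for $i\in\mathbb Z$. At scale $i$, assign each node to the first node in the ordering that lies within distance $R_i$ of it. The resulting clusters have diameter at most $2R_i$. Say that $v$ is *cut* at scale $i$ if $O_v$ meets two clusters. Let $s_v$ be the largest $R_i$ at which this happens, or zero if it never does.

To bound $\mathbb Es_v$, list the nodes as $x_1,x_2,\dots$ by increasing distance from $O_v$. Suppose that $v$ is cut at scale $i$. Let $x_m$ be the first node in the random ordering within distance $R_i$ of $O_v$. Then $x_m$ precedes $x_1,\dots,x_{m-1}$, an event of probability $1/m$. Moreover,
$$\min_{y\in O_v}d(x_m,y)\le R_i<\max_{y\in O_v}d(x_m,y),$$
and this interval has length at most $4w_v$. For any interval $I\subset[0,\infty)$, we have $\mathbb E\sum_iR_i\mathbf 1[R_i\in I]=|I|/\log2$. Therefore
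$$\mathbb Es_v\le4w_vH_n/\log2\le6H_nw_v.\tag{12}$$

Let $Z_i=\{v:s_v\ge R_i\}$. Let $\mathcal P_i$ be the partition of $V$ into the components of $G-Z_i$ and the singletons of $Z_i$. If $uv$ is an edge of $G-Z_i$ with $w_u\le w_v$, then $u\in O_v$ and $v$ is not cut. Thus $u$ and $v$ share a cluster, and every part of $\mathcal P_i$ has diameter at most $2R_i$.

These partitions are nested. They equal $\{V\}$ for large $i$ and consist of singletons for small $i$. Their parts therefore form a hierarchy, which we equip with arbitrary representatives and shortest paths.

For $X\ne V$, let $i$ be the largest index with $X\in\mathcal P_i$. Then $Z_i\ne\emptyset$. The parent of $X$ lies in $\mathcal P_{i+1}$, so $P_X$ has weight at most $4R_i$. The hypotheses now give
$$\sum_vw_v\,\mathrm{load}_{\mathcal H}(v)\le\sum_{i:\,Z_i\ne\emptyset}4R_i\sum_{X\in\mathcal P_i}r(X)\le8\sum_iR_i\,c(Z_i)\le16\sum_vc_vs_v.$$
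By (12), some outcome satisfies (11). $\square$

### D. Hard instances

A *causal walk* in a run is a walk in $G$ whose hops are delivered messages in strictly increasing rounds. For disjoint sets $A,A'$, the walk has *$m$ alternations* if it visits, in order, $m$ nodes that lie in $A,A',A,\dots$

**Lemma IV.5.** *Let $\varepsilon\le(12n)^{-3}$. Let $(A_s,A_s')$ be at most $n$ pairs of disjoint nonempty sets, and put $\kappa_s=\kappa\min\{\pi(A_s),\pi(A_s')\}$. Consider a dimension-free $\varepsilon$-accurate method, under either reception rule. For large $p$, there is a random instance satisfying A1 with the following property. With probability at least $1/2$, the run contains, for every $s$, a causal walk with at least*
$$\max\{2,\ \varphi(\kappa_s)\log(1/\varepsilon)/30\}$$
*alternations between $A_s$ and $A_s'$.*

*Proof.* **Construction.** Define $\theta_s\in(0,1)$ by $\theta_s+1/\theta_s=2+24/\kappa_s$. Choose $a_s>0$ with $\sum_{t\ge1}a_s^2\theta_s^{2t}=1$. We will take $T$ large, then $\delta$ small, and then $p$ large.

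Let $(u_{s,t})$, with $1\le t\le T$, be a uniformly random orthonormal family. Write $\xi_{s,t}=\langle u_{s,t},x\rangle$ and $\xi_{s,0}=a_s$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{1,\max\{0,|t|-1\}\}$. Put
$$\Psi(b,\nu)=\nu^2\psi(b/\nu),\qquad\nu(x)=\delta\sqrt{1+\|x\|^2}.$$
*Link* $(s,t)$ is the function $x\mapsto\Psi(\xi_{s,t-1}-\xi_{s,t},\nu(x))$.

The cost $f_i$ is $\frac{3\mu}4\|x\|^2$ plus a weighted sum of links. A node $i\in A_s$ holds the links $(s,t)$ with odd $t$, each with weight $n\mu\kappa_sL_i/(16L(A_s))\le L_i/16$. The nodes of $A_s'$ hold those with even $t$, with the corresponding weights.

For $t=b/\nu$, the derivatives $\Psi_{b\nu}=\psi'-t\psi''$ and $\Psi_{\nu\nu}=2\psi-2t\psi'+t^2\psi''$ are bounded, and $\Psi_\nu=O(|b|+\nu)$. Also $\|\nabla\nu\|\le\delta$ and $\|\nabla^2\nu\|\le\delta/\sqrt{1+\|x\|^2}$. Hence the Hessian of a link is $\psi''\,\nabla b\,\nabla b^\top$ plus a term that tends to zero with $\delta$, uniformly in $x$ and $p$.

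The vectors $\nabla b$ held by one node are orthogonal and have squared norm at most two. Up to a vanishing error, the spectrum of $\nabla^2f_i$ thus lies in $[\frac32\mu,\frac32\mu+\frac18L_i]$. So A1 holds for small $\delta$.

As $\delta\to0$, the gradient of $f$ tends to that of
$$\frac{3n\mu}4\|x\|^2+\frac{n\mu}{32}\sum_s\kappa_s\sum_{t=1}^T(\xi_{s,t-1}-\xi_{s,t})^2.$$
The point $\bar x=\sum_{s,t}a_s\theta_s^tu_{s,t}$ satisfies the stationarity equations of this quadratic for $t<T$. The residuals at $t=T$ vanish as $T\to\infty$. By strong convexity, $\|x^*-\bar x\|$ can be made arbitrarily small, independently of $p$. Note that $\|\bar x\|\le\sqrt n$.

**Information.** Fix the seed. A *pattern* is a set of triples (sender, receiver, round). The number of patterns is bounded independently of $p$.

Fix a pattern. Let $m_s(v,k)$ be the largest number of alternations for pair $s$ among its causal walks that reach $v$ before round $k$, including the walk with no hops. By maximality, this number is odd for $v\in A_s$ and even for $v\in A_s'$. Thus $v$ does not hold link $(s,m_s(v,k)+1)$. Let $m_s$ be the maximum over all causal walks of the pattern.

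Consider an auxiliary run in which deliveries follow the pattern, with a blank for any unsent message. In round $k$, the queries of $v$ are answered after deleting all links with $t>m_s(v,k)$. By induction, these queries depend only on the $u_{s,t}$ with $t\le m_s(v,k)$.

Given those vectors, each remaining $u_{s,t}$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. For such a vector and such a query $x$, the inequality
$$|\langle u_{s,t},x\rangle|\le\delta\|x\|/2\tag{13}$$
fails with probability at most $2e^{-\delta^2p/16}$. The same holds for the output when $t>m_s$. For large $p$, a union bound gives all these inequalities, for all patterns, with probability at least $3/4$.

On this event, a deleted link held by $v$ has $t\ge m_s(v,k)+2$. By (13), it satisfies $|\xi_{s,t-1}-\xi_{s,t}|<\nu(x)$, so it vanishes near the query. The deletions therefore change no answer. The true run coincides with the auxiliary run of its own pattern.

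**Accuracy.** By Markov's inequality, $\|\hat x-x^*\|\le2\sqrt\varepsilon\|x^*\|$ with probability at least $3/4$. Suppose that both events occur, and project onto the span of the $u_{s,t}$ with $t>m_s$, for a fixed $s$.

The projection of $\bar x$ has norm at least $\theta_s^{m_s}-\theta_s^T$. That of $\hat x$ has norm at most $\delta\sqrt T\|\hat x\|/2$. For large $T$ and small $\delta$, it follows that
$$\theta_s^{m_s}\le3\sqrt{n\varepsilon}\le\varepsilon^{1/3}.$$
Since $\theta_s\ge1/(13n)>3\sqrt{n\varepsilon}$, we have $m_s\ge2$.

Finally, $\theta_s^{-1/2}-\theta_s^{1/2}=\sqrt{24/\kappa_s}$ gives $\theta_s^{-1/2}\le(1+\kappa_s^{-1/2})^5$. Thus $\log(1/\theta_s)\le10/\varphi(\kappa_s)$, and the stated bound on $m_s$ follows. $\square$

### E. Main result

**Theorem IV.1.** *Assume A1–A2 and single reception.*

*(a) If $\varepsilon\le(12n)^{-3}$ and $B$ is sufficient, then $\mathcal T(B)\ge\frac1{180}\log(1/\varepsilon)$.*

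*(b) There is a universal $\mathcal C$ such that $B$ is sufficient whenever*
$$\mathcal T(B)\ge\mathcal C\,\ell\,\log n\,\log(n\kappa/\varepsilon).$$
*The method uses only gradients, sends at most three vectors per message, uses one edge per round, and never exceeds a budget.*

*Proof.* (a) Fix a proper $Z$. Apply Lemma IV.5 to the pairs $(K,V\setminus K)$ with $K\in\mathcal K(Z)$. A walk with $m\ge2$ alternations leaves $K$ at least $m/3$ times, each time by a delivery to a node of $Z$.

These deliveries have different senders for different $K$, and different rounds for the same $K$. Each therefore requires its own activation in $Z$. Taking expectations gives
$$B(Z)\ge\tfrac1{180}\log(1/\varepsilon)\sum_K\rho(K).$$

(b) Put $b=B/\mathcal T(B)$. By (2), Lemma IV.4 applies with $r=\rho$ and $c=b$. Its hierarchies contain at most $2n(n+1)$ sets in total. By Lemma IV.3, with probability at least $1/2$, all proper sets $X$ among them satisfy
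$$\sigma(X)\le\mathcal C_1N\ell\rho(X).\tag{14}$$
Draw the hosts and batches conditionally on this event. This at most doubles the mean square error, so Lemma IV.2 gives $\varepsilon$-accuracy. It remains to choose the connectors.

Given a meeting $U$ and a hierarchy, list $U$ in depth-first order and join consecutive members through the tree of the hierarchy. The edge from $X$ to its parent is used at most twice, and only if $X$ splits $U$. Replace that edge by $P_X$ and erase loops. The result is a connector.

If the hierarchies are drawn from Lemma IV.4, then by (14) the expected total number of connector paths containing $v$ is at most
$$2\,\mathbb E\sum_{X:\,v\in P_X}\sigma(X)\le192\,\mathcal C_1N\ell H_nb_v=:\lambda_v.$$

A rare hierarchy could still overload a node, so we round. The connectors of $U$ are the spanning trees of the multigraph on $U$ whose edges are the simple paths of $G$ between members of $U$. Apply Lemma II.1 independently to each meeting. The number of paths containing $v$ becomes a sum of negatively correlated indicators, with mean at most $\lambda_v$.

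Since $\ell b_v\ge1$, we have $\lambda_v\ge N$ and $n2^{-6\lambda_v}<1$. By (3), some choice of connectors puts every $v$ on at most $6\lambda_v$ paths. By (5), node $v$ is then active $O(N\ell\log n)\,b_v$ times. This is at most $B_v$ when $\mathcal C$ is large enough. $\square$

## V. Extensions: free reception

Under free reception, one activation can serve several components of $G-Z$. The relevant quantity becomes $\mathcal I(B)$. We first prepare for graphs with an excluded minor.

If $G$ has no $K_h$ minor, there is a constant $d=d(h)\ge1$ with two properties.

- **(M1)** Every minor of $G$ has an orientation with out-degrees at most $d$.
- **(M2)** In every bipartite minor with sides $X,Y$, the vertices of $Y$ have at most $d|X|$ distinct nonempty neighborhoods.

Indeed, every minor has a vertex of degree at most some $d_0(h)$ [23], which gives (M1). For (M2), following [24], contract a vertex of $Y$ into a neighbor whenever this creates a new edge in $X$. This happens at most $d_0|X|$ times. The remaining neighborhoods are cliques, and there are at most $2^{d_0}|X|$ nonempty cliques.

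**Lemma V.1.** *Let $G$ have no $K_h$ minor. For $\gamma\ge4$, put $r(A)=\min\{1,\gamma\pi(A),\gamma(1-\pi(A))\}$. Suppose that $c(\partial A)\ge r(A)$ for all proper $A$. If $Z$ is proper and $c_v\le1/(2d)$ on $Z$, then*
$$\sum_{K\in\mathcal K(Z)}r(K)\le10d^2c(Z).$$

*Proof.* Contract each component to a point, and orient the bipartite graph between the components and $Z$ as in (M1). Order $Z$ by decreasing $c_v$. The out-neighbors of a component, in this order, form its *word*, which has length at most $d$.

By (M2), at most $d^2m$ distinct nonempty prefixes of words end within the first $m$ nodes of $Z$. Give each distinct prefix the charge $c_v$ of its last letter $v$. Since $c_v$ is nonincreasing along the order, these charges total at most $d^2c(Z)$. Also give each edge directed out of $v\in Z$ the charge $c_v$. These total at most $d\,c(Z)$.

Set aside the component with $\pi(K)>1/2$, if there is one. It contributes at most $c(Z)$. Sort the other components lexicographically by word. Divide them into consecutive groups, closing a group as soon as its $\pi$-mass reaches $1/\gamma$. An unfinished last group with union $A$ contributes at most $r(A)\le c(Z)$.

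Each closed group contributes at most two. Its union $A$ has mass in $[1/\gamma,3/4]$, so $c(\partial A)\ge1$. Every node of $\partial A$ either has an edge directed into the group or ends a prefix of a word in the group.

A prefix that also occurs in an earlier group is a prefix of this group's first word. Such prefixes carry charge at most $1/2$ in total. Hence the new prefixes and incoming edges of the group carry charge at least $1/2$. There are therefore at most $2(d^2+d)c(Z)$ closed groups, and the whole sum is at most $(4d^2+4d+2)c(Z)$. $\square$

Let $\alpha$ be the largest number of pairwise nonadjacent neighbors of a node. It is at most the maximum degree, and at most five in every unit-disk graph.

**Theorem V.1.** *Assume A1–A2 and free reception.*

*(a) If $\varepsilon\le(12n)^{-3}$ and $B$ is sufficient, then $\mathcal I(B)\ge\frac1{180}\log(1/\varepsilon)$.*

*(b) $B$ is sufficient if $\mathcal I(B)\ge\mathcal C\alpha\,\ell\log n\,\log(n\kappa/\varepsilon)$.*

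*(c) If $G$ has no $K_h$ minor, then $B$ is sufficient if $\mathcal I(B)\ge\mathcal C_h\,\ell^2\log n\,\log(n\kappa/\varepsilon)$, where $\mathcal C_h$ depends only on $h$.*

*Proof.* (a) Apply Lemma IV.5 to the pair $(A,V\setminus A)$. The exits from $A$ are deliveries to $\partial A$ in distinct rounds. Count them as in Theorem IV.1(a).

(b) A node of $Z$ borders at most $\alpha$ components of $G-Z$. Thus
$$\mathcal I(B)\sum_K\rho(K)\le\sum_KB(\partial K)\le\alpha B(Z).$$
So $\mathcal T(B)\ge\mathcal I(B)/\alpha$, and the method of Theorem IV.1(b) applies.

(c) Put $b=B/\mathcal I(B)$. Taking $A=V\setminus\{v\}$ shows that $b_v\ge\rho(\{v\})\ge1/\ell$. Under free reception, a sweep along a subtree of $G$ can proceed depth by depth, activating each node at most twice. By (4), the outer passes therefore cost node $v$ only $O(N\ell)b_v$ activations.

Fix a level $j$. Its $M_j=NM2^{J-j}$ meetings are independent. A set $A$ splits each of them with probability at most $r(A)$, where $r$ is as in Lemma V.1 with $\gamma=J^24^j+3$. By (4) and $\min\{1,t\}\le\sqrt t$,
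$$M_jr(A)\le\mathcal C_2N\ell\rho(A)$$
for a universal $\mathcal C_2$. Hence $c=\mathcal C_2N\ell\,b/M_j$ satisfies $c(\partial A)\ge r(A)$. In particular, $c_v\ge r(\{v\})$.

Put $c_v'=10d^2c_v$ if $c_v\le1/(2d)$, and $c_v'=n$ otherwise. By Lemma V.1, the pair $r,c'$ satisfies the hypotheses of Lemma IV.4. For each meeting $U$ of level $j$, draw a hierarchy independently from that lemma. Serve $U$ by a spanning tree of the union of the paths $P_X$ for which $X$ splits $U$.

A meeting uses $v$ with probability at most $\min\{1,96H_nc_v'\}=O_h(\log n)c_v$. Apply (3) to each of the $n(J+1)$ pairs of a node and a level, using $\ell b_v\ge1$, $4^N\ge2n\kappa$ and $J+1\le32\sqrt\kappa$. With probability at least $1/2$, every node $v$ is used $O_h(N\ell\log n)b_v$ times at every level. Condition on this event, sum over the levels, and apply Lemma IV.2. $\square$

## VI. Examples

Let the $L_i$ be equal, and let $\varepsilon\le\min\{(12n)^{-3},1/\kappa\}$. Let $B^*$ be the infimum of the sufficient budgets that are equal at all nodes. Write $B^*\approx g$ if $B^*/\log(1/\varepsilon)$ equals $g$ up to constants and powers of $\log n$. Taking $A=V\setminus\{v\}$ in Theorem V.1(a), or using (2) in Theorem IV.1(a), shows that no graph does better than $1+\sqrt{\kappa/n}$ in this sense.

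**Grids.** On a $w\times(n/w)$ grid with $w\le\sqrt n$, both reception rules give
$$B^*\approx1+\sqrt\kappa/w.$$
The lower bound comes from a middle column of $w$ nodes.

For the upper bound, let $e(A)$ count the edges leaving $A$, and put $s=\min\{|A|,n-|A|\}$. We claim that $e(A)\ge\min\{w,\sqrt s\}$. If $A$ and its complement each contain a full row or column, these two lines are parallel, and every crossing line contains a boundary edge. Otherwise one of the two sets contains no full line. That set meets at most $e(A)$ rows and at most $e(A)$ columns, so it has at most $e(A)^2$ nodes.

By (1), $\rho(K)\le e(K)(1+\sqrt\kappa/w)$. Since $\sum_{K\in\mathcal K(Z)}e(K)\le4|Z|$, Theorem IV.1(b) applies. In particular, the square grid has
$$B^*=O\big((1+\sqrt{\kappa/n})\log^2n\,\log(1/\varepsilon)\big).$$

**Random geometric graphs.** Place the nodes uniformly in the unit square. Join those within distance $R\le1$, where $R$ is at least a large constant times $\sqrt{\log n/n}$. With probability tending to one, $B^*\approx1+\sqrt{\kappa/n}$ under both rules.

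To see this, divide the square into equal cells of side between $R/6$ and $R/3$. With probability tending to one, each cell contains between half and twice its mean number $m$ of nodes. Replace each cell by a square block of $\lceil\sqrt{2m}\rceil^2$ grid points. Map the block onto the nodes of the cell, with $O(1)$ points per node.

Adjacent grid points map to equal or adjacent nodes. Hence every grid edge leaving the preimage of $K\in\mathcal K(Z)$ ends in the preimage of $Z$. The grid estimate gives $\sum_K\rho(K)=O((1+\sqrt{\kappa/n})|Z|)$.

**Stars.** Here the two rules differ. Theorem IV.1 gives $B^*\approx n+\sqrt{n\kappa}$ under single reception. Theorem V.1 gives $B^*\approx\sqrt\kappa$ under free reception.

We finish with the mechanism of [1], [2].

**Proposition VI.1.** *In the setting of this section, let $G$ be the square grid. Consider a dimension-free $\varepsilon$-accurate method whose activations are independent across nodes and rounds, with prescribed probability $p_k$ in round $k$. For large $p$, the expected number of activations of each node satisfies*
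$$\sum_kp_k=\Omega\big(\sqrt{n\kappa}\log(1/\varepsilon)\big).$$

*Proof.* Apply Lemma IV.5 to the leftmost and rightmost $\lceil\sqrt n/4\rceil$ columns. These sets are at distance at least $\sqrt n/4$, and $\kappa_1\ge\kappa/4$. With probability at least $1/2$, there is a causal walk with
$$H=\big\lceil\sqrt{n\kappa}\log(1/\varepsilon)/480\big\rceil$$
hops.

A given hop is available in round $k$ with probability at most $p_k^2$. With $S=\sum_kp_k^2$, a union bound over walks and increasing sequences of rounds gives
$$\tfrac12\le n\,4^HS^H/H!\le n(4eS/H)^H.$$
Since $H=\Omega(\log(2n))$, we obtain $\sum_kp_k\ge S=\Omega(H)$. $\square$

Always-active methods already attain this order [3]. The same causal walk shows that every method in our model needs $\Omega(\sqrt{n\kappa}\log(1/\varepsilon))$ rounds on the square grid. Our method has fewer rounds than total activations. For $\kappa\ge n$, it is therefore also within $O(\log^2n)$ of the optimal number of rounds there.

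## VII. Conclusion

For dimension-free methods at high accuracy, weighted toughness determines the sufficient activation budgets under single reception on every connected network, up to logarithmic factors. Under free reception, vertex cuts do the same on bounded-degree, unit-disk and excluded-minor networks. On a square grid with equal $L_i$ and $\kappa\ge n$, coordinated idling reduces the work of the busiest node by a factor of nearly $n$ relative to independent idling.

We have not closed the logarithmic gaps, and free reception on general graphs remains open. Our lower bounds use high dimension and no uniform Lipschitz bound on the Hessians. They leave room for second order methods to extend lifetime further when the dimension is small or the Hessians vary slowly.
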